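\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Restoring the controllability of a degenerate parabolic equation by memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider a parabolic equation with memory on $(0,1)$, controlled from an interior region, whose diffusion coefficient $a\in C^2([0,1])$ is positive on $(0,1]$ and vanishes at least quadratically at $x=0$. Without memory, null controllability fails in this range. We ask whether a real memory kernel can restore it. With $\rho(x)=\int_x^1a^{-1/2}$, we prove that no kernel of size $o(\rho^4/\log^2\rho)$ as $x\to0$ does so, and in particular no bounded kernel. On the other hand, a suitable kernel of size $O(\rho^4)$ brings every solution to rest in a prescribed time, even with zero control. Thus, for $a=x^\alpha$ with $\alpha>2$, null controllability can be restored by a kernel of size $O(x^{-p})$ if and only if $p\ge2\alpha-4$. For $a=x^\alpha$ with $0\le\alpha<2$, the least size of a bounded kernel that brings all uncontrolled solutions to zero at time $T$ is of order $T^{-4}$ as $T\to0$, up to a factor $\log^2T$.
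\end{abstract}

\section{Introduction}

This paper deals with the effect of a memory term on a parabolic equation that is too degenerate to be null controllable. The system under study is
\begin{equation}\label{sys}
\begin{cases}
\displaystyle y_t-(a(x)y_x)_x=\int_0^tb(t,s,x)y(s,x)\,ds+1_\omega u, & (t,x)\in Q=(0,T)\times(0,1),\\
y(t,1)=0, & t\in(0,T),\\
y(0,x)=y_0(x), & x\in(0,1).
\end{cases}
\end{equation}
The control $u$ acts on a nonempty open set $\omega\Subset(0,1)$, and all data are real valued. By a \emph{kernel} we mean a measurable function $b$ that is bounded on $(0,T)^2\times(\varepsilon,1)$ for each $\varepsilon>0$. Except in Section \ref{sec-comments}, the diffusion coefficient satisfies
\begin{equation}\label{hyp}
a\in C^2([0,1]),\qquad a(0)=a'(0)=0,\qquad a>0\ \text{ in }(0,1],
\end{equation}
and then no boundary condition is needed at $x=0$. The model case is
$$a(x)=x^\alpha,\qquad\alpha\ge2.$$

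For $b\equiv0$ and $a=x^\alpha$, P.~Cannarsa, P.~Martinez and J.~Vancostenoble showed that null controllability holds if and only if $\alpha<2$ \cite{CMV08}. When $\alpha\ge2$, a change of variables leads to a heat equation on a half-line, which cannot be controlled to zero from a bounded set (see \cite{ESS,MZ}).

In the range $\alpha<2$, B.~Allal and G.~Fragnelli proved in \cite{AF} that null controllability persists for bounded kernels with a sufficiently fast exponential decay as $t\to T$. This extends a theorem of Q.~Tao and H.~Gao \cite{TG} on the heat equation; see \cite{AFS} for singular potentials. Some condition on the kernel is needed, as shown in \cite{GI,HP,ZG} and, for kernels depending on $x$, by D.~A.~Souza and R.~Vanlaere \cite{SV}. For certain kernels that do not decay, controllability is recovered by letting the control region move \cite{CZZ,WZZ}.

All these works on memory start from a controllable equation and ask whether the memory destroys this property. Our aim is to answer the opposite question: \emph{can memory remove the restriction $\alpha<2$, and how large must the kernel be?} We are not aware of earlier results on it, even for bounded kernels. The answer is expressed through the intrinsic distance
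\begin{equation}\label{rho}
\rho(x):=\int_x^1\frac{dx'}{\sqrt{a(x')}},
\end{equation}
which tends to $+\infty$ as $x\to0$ under \eqref{hyp}. There are absolute constants $c_*,C^*>0$ with the following properties.
\begin{itemize}
\item If $|b|\le c_*T^{-4}\rho^4/\log^2\rho$ near $x=0$, then \eqref{sys} is not null controllable at time $T$ (Theorem \ref{thm-neg}).
\item There is a kernel with $|b|\le C^*T^{-4}\rho^4+C(a,T)$, equal to zero for $t>3T/4$, for which every solution with $u=0$ vanishes for $t\ge3T/4$ (Theorem \ref{thm-pos}).
\end{itemize}
A logarithmic factor separates the two statements, and we do not close this gap. They do settle the question in the scale of powers, endpoint included: the least growth that can restore null controllability is $x^{4-2\alpha}$ if $\alpha>2$, and $|\log x|^4$ if $\alpha=2$ (Theorem \ref{thm-power}).

Both proofs are carried out in the variable $\xi=\rho(x)\in(0,+\infty)$. For the negative result, the equation has neither a maximum principle nor backward uniqueness. We show that a sufficiently steep exponential profile nevertheless stays positive. As long as it is positive, a Harnack estimate bounds its past by its present, so that the memory term acts as a small potential; this in turn preserves positivity.

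The positive result uses the memory twice. A short memory of size $\xi^4$ first produces an evolution operator with Gaussian decay in both the initial and the final variable. A bounded long memory then cancels what is left exactly. This second step rests on the fact that the Cauchy data of two solutions of the heat equation enter Green's formula only through quantities that can be recovered linearly from the product of the two solutions.

\begin{remark}
The idea of cancelling a state by means of its own past is known for delay equations. It goes back at least to pointwise degeneracy \cite{Popov}, and it is used for finite time stabilization in \cite{Kar,Vegas,ZMC}. In the last two references the gain is a matrix or an operator adapted to the free dynamics. In \eqref{sys} the gain can only be a multiplication by a function of $x$, and the operator has continuous spectrum. Theorem \ref{thm-neg} shows that this restriction matters.
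\end{remark}

Section \ref{sec-wp} fixes the notion of solution and the change of variables. Section \ref{sec-harnack} contains the Harnack estimate and its consequences, and Section \ref{sec-aux} constructs the two parts of the kernel. The main theorems are proved in Section \ref{sec-main}. Section \ref{sec-comments} treats the range $\alpha<2$ and coefficients that vanish at both ends, and lists some open questions.

\section{Well-posedness and reduction to a half-line}\label{sec-wp}

As in the strongly degenerate case of \cite{AF}, we set
\begin{gather*}
H^1_a:=\big\{y\in L^2(0,1):\ y\text{ locally a.c. in }(0,1],\ \sqrt a\,y_x\in L^2(0,1),\ y(1)=0\big\},\\
W_T:=L^2(0,T;H^1_a)\cap C([0,T];L^2(0,1)).
\end{gather*}
A \emph{solution} of \eqref{sys} is a function $y\in W_T$ with $y(0)=y_0$ that satisfies the equation in $\mathcal D'(Q)$. The system is \emph{null controllable at time $T$} if, for every $y_0\in L^2(0,1)$, there are $u\in L^2(Q)$ and a solution with $y(T)=0$. This definition does not presuppose well-posedness, so our negative result needs no assumption on $b$ other than its size. For the kernel in our positive result, well-posedness will be proved.

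We write $H:=L^2(0,+\infty)$, with norm $\|\cdot\|$ and scalar product $\langle\cdot,\cdot\rangle$, and
$$\mathcal W_T:=L^2(0,T;H^1_0(0,+\infty))\cap C([0,T];H).$$
The following is the classical Liouville transformation.

\begin{proposition}\label{prop-liouville}
Assume \eqref{hyp} and put
\begin{equation}\label{change}
\xi=\rho(x),\quad z=a^{1/4}y,\quad B(t,s,\xi)=b(t,s,x),\quad q(\xi)=\frac{a''(x)}4-\frac{a'(x)^2}{16\,a(x)}.
\end{equation}
Then $q$ is bounded and continuous on $[0,+\infty)$. The map $y\mapsto z$ is an isometry from $L^2(0,1)$ onto $H$ and an isomorphism from $W_T$ onto $\mathcal W_T$. It transforms the equation in \eqref{sys} into
\begin{equation}\label{half}
z_t-z_{\xi\xi}+q(\xi)z=\int_0^tB(t,s,\xi)z(s,\xi)\,ds+F,
\end{equation}
where $F=a^{1/4}1_\omega u$ vanishes for $\xi$ outside the bounded set $\rho(\omega)$.
\end{proposition}

\begin{proof}
Let $k=\|a''\|_\infty$. Since $a\le kx^2/2$, the function $\rho$ maps $(0,1]$ onto $[0,+\infty)$. For $x\le1/2$, the number $h=-a'(x)/k$ satisfies $|h|\le x$, and Taylor's formula gives
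$$0\le a(x+h)\le a(x)-\frac{a'(x)^2}{2k}.$$
Hence $a'^2/a$ is bounded, and so is $q$. The other assertions follow from $|d\xi|=a^{-1/2}|dx|$ and
$$z_\xi=-a^{1/4}\Big(\sqrt a\,y_x+\frac{a'}{4\sqrt a}\,y\Big),\qquad z_{\xi\xi}-qz=a^{1/4}(ay_x)_x.\qedhere$$
\end{proof}

We denote by $A=-\partial_\xi^2+q$ the self-adjoint operator in $H$ with domain $H^2\cap H^1_0$. If $B$ is bounded and the data are square integrable, Picard iteration in Duhamel's formula shows that \eqref{half} has a unique solution in $\mathcal W_T$. The same holds on a bounded interval with Dirichlet conditions. Proposition \ref{prop-liouville} also shows that compactly supported functions are dense in $H^1_a$. For bounded kernels, our solutions are therefore the usual variational solutions associated with the condition $(ay_x)(t,0)=0$.

\section{Harnack estimates}\label{sec-harnack}

In this section we show that a kernel of moderate size cannot bring all states to zero on a long interval. We begin with an estimate for the heat equation with a small potential. Let $G_r(\eta)=(4\pi r)^{-1/2}e^{-\eta^2/(4r)}$.

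\begin{lemma}\label{lem-harnack}
Let $n\ge1$ be an integer, $0\le t_1\le2^n$ and $\varepsilon>0$. Let $w$ be a bounded, continuous and positive mild solution of
$$w_t-w_{\eta\eta}=V(t,\eta)\,w\quad\text{in }(0,t_1)\times\mathbb R,\qquad w(0,\cdot)=1,$$
where $V$ is measurable and $|V|\le\varepsilon$. Then $e^{-\varepsilon t}\le w\le e^{\varepsilon t}$ and, for $0\le r\le t\le t_1$ and $\eta,h\in\mathbb R$,
\begin{equation}\label{harnack}
w(t-r,\eta+h)\le\exp\Big(2\varepsilon+\varepsilon r+n\sqrt{2\varepsilon}\,\big(|h|+\sqrt{2r}\big)\Big)\,w(t,\eta).
\end{equation}
\end{lemma}

\begin{proof}
Set $w=1$ and $V=0$ for negative times. Since $e^{\varepsilon t}w$ is a supersolution and $e^{-\varepsilon t}w$ a subsolution of the heat equation, we have, for all $r>0$,
\begin{equation}\label{compare}
e^{-\varepsilon r}\,G_r*w(t-r)\le w(t)\le e^{\varepsilon r}\,G_r*w(t-r).
\end{equation}
The choice $r=t$ gives the first assertion.

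Next, $G_r(\eta)^2=e^{h^2/(2r)}G_r(\eta+h)G_r(\eta-h)$. By the Cauchy--Schwarz inequality and \eqref{compare},
$$w(t,\eta)^2\le\exp\Big(4\varepsilon r+\frac{h^2}{2r}\Big)\,w(t,\eta+h)\,w(t,\eta-h).$$
For $r=|h|/\sqrt{8\varepsilon}$ the exponent equals $2\sqrt{2\varepsilon}\,|h|$. Fix $(t,\eta)$ and let $d(h)=\log w(t,\eta+h)-\log w(t,\eta)$. The last inequality, written at the point $\eta+h$, reads
$$d(h)\le\tfrac12\,d(2h)+\sqrt{2\varepsilon}\,|h|.$$
We iterate it $n$ times and use $d\le2\varepsilon t_1\le2^{n+1}\varepsilon$. This yields
\begin{equation}\label{lip}
\log w(t,\eta+h)-\log w(t,\eta)\le2\varepsilon+n\sqrt{2\varepsilon}\,|h|.
\end{equation}
Finally, \eqref{compare}, Jensen's inequality and \eqref{lip} at time $t-r$ give
\begin{align*}
\log w(t,\eta)&\ge-\varepsilon r+\int_{\mathbb R}G_r(\zeta)\log w(t-r,\eta+\zeta)\,d\zeta\\
&\ge-\varepsilon r+\log w(t-r,\eta+h)-2\varepsilon-n\sqrt{2\varepsilon}\int_{\mathbb R}G_r(\zeta)\,|h-\zeta|\,d\zeta.
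\end{align*}
The last integral is at most $|h|+\sqrt{2r}$, and \eqref{harnack} follows.
\end{proof}

We now use \eqref{harnack} to construct a positive solution of the equation with memory. No sign condition is imposed on the kernel.

\begin{proposition}\label{prop-positive}
Let $N\ge4$, $q\in L^\infty(\mathbb R)$ and $B\in L^\infty((0,N)^2\times\mathbb R)$ satisfy
$$\|q\|_\infty+4\|B\|_\infty\le\varepsilon:=10^{-3}(\log N)^{-2}.$$
Then equation \eqref{half} with $F=0$ has a continuous solution $Z$ on $[0,N]\times\mathbb R$, with $Z_\xi$ locally bounded, such that
\begin{equation}\label{Zbounds}
e^{-\xi}\le Z(t,\xi)\le e^{2t-\xi}.
\end{equation}
In particular $Z(0,\xi)=e^{-\xi}$.
\end{proposition}

\begin{proof}
We look for $Z$ in the form $Z(t,\xi)=e^{t-\xi}w(t,\xi-2t)$. The problem for $w$ is $w(0,\cdot)=1$ and
\begin{equation}\label{weq}
w_t-w_{\eta\eta}=-q(\eta+2t)\,w+\int_0^tB(t,t-r,\eta+2t)\,e^{-r}\,w(t-r,\eta+2r)\,dr.
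\end{equation}
Picard iteration gives a mild solution that is bounded and uniformly continuous on $[0,N]\times\mathbb R$, with $w_\eta$ bounded. The function
$$J(t,\eta):=\int_0^te^{-r}\,w(t-r,\eta+2r)\,dr$$
is uniformly continuous as well.

Call $t_1\in[0,N]$ admissible if $w>0$ and $J\le4w$ on $[0,t_1]\times\mathbb R$. The time $0$ is admissible. If $t_1$ is admissible, then up to time $t_1$ the right-hand side of \eqref{weq} has the form $Vw$ with $|V|\le\varepsilon$. We apply Lemma \ref{lem-harnack} with $n=\lceil\log_2N\rceil$. Since $n\le\frac32\log_2N$, we have $n\sqrt{2\varepsilon}\le1/10$. Using also $\varepsilon\le10^{-3}$ and $\sqrt{2r}\le r+\frac12$, we obtain on $[0,t_1]\times\mathbb R$
$$\frac Jw\le\int_0^\infty\exp\Big(-r+2\varepsilon+\varepsilon r+\frac{2r+\sqrt{2r}}{10}\Big)dr\le\int_0^\infty e^{0.06-0.69r}\,dr<2.$$
Thus $w\ge e^{-\varepsilon N}$ and $4w-J\ge2e^{-\varepsilon N}$ on this strip. By uniform continuity, $\min\{N,t_1+\delta\}$ is admissible for some $\delta>0$ independent of $t_1$. Hence $N$ is admissible, and \eqref{Zbounds} follows from $e^{-\varepsilon t}\le w\le e^{\varepsilon t}$.
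\end{proof}

The main result of this section is a local statement, in which no boundary condition is imposed.

\begin{theorem}\label{thm-local}
Let $T>0$, let $I$ be an open interval of finite length $\ell$, and set $\theta=\ell/(20T)$ and $N=\theta^2T$. Assume that $N\ge4$ and
\begin{equation}\label{small}
\theta^{-2}\|q\|_{L^\infty(I)}+4\theta^{-4}\|B\|_{L^\infty((0,T)^2\times I)}\le10^{-3}(\log N)^{-2}.
\end{equation}
Then there is a nonzero $z_0\in L^2(I)$ with the following property. If $z\in L^2(0,T;H^1(I))\cap C([0,T];L^2(I))$ solves \eqref{half} with $F=0$ in $(0,T)\times I$, and if $z(0)=z_0$ and $z(T)=0$, then
\begin{equation}\label{large}
\max_{0\le t\le T}\|z(t)\|_{L^2(I)}\ge e^N\|z_0\|_{L^2(I)}.
\end{equation}
\end{theorem}

\begin{proof}
We multiply lengths by $\theta$ and times by $\theta^2$, and translate $I$. This divides $q$ by $\theta^2$ and $B$ by $\theta^4$, and leaves \eqref{large} unchanged. We may therefore assume that $\theta=1$, $T=N$ and $I=(-10N,10N)$. Extend $q$ and $B$ by zero outside $I$, let $Z$ be given by Proposition \ref{prop-positive}, and take $z_0=e^{-\xi}$.

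The difference $D=Z-z$ solves the same equation in $(0,N)\times I$, with $D(0)=0$. Put
$$\psi(\xi)=\min\{1,10N-|\xi|\}\,e^{-2|\xi|},\qquad E(t)=\int_I\psi^2D^2\,d\xi,\qquad L(t)=\int_0^t\sqrt{E(s)}\,ds.$$
Then $\psi'^2\le4\psi^2+9e^{4-40N}$ in $I$. Multiplying the equation by $\psi^2D$ and using $|q|,|B|\le1$, we get
$$\tfrac12E'\le\int_I\psi'^2D^2\,d\xi+E+L\sqrt E.$$
Since $(L^2)'=2L\sqrt E\le E+L^2$, it follows that
$$(E+L^2)'\le12\,(E+L^2)+18e^{4-40N}\|D(t)\|_{L^2(I)}^2.$$
By Gronwall's lemma,
$$E(N)\le18e^{4-28N}\|D\|^2_{L^2((0,N)\times I)}.$$
On the other hand, $D(N)=Z(N)\ge1$ on $(-1,0)$, so that $E(N)\ge e^{-4}$. Hence
$$\|D\|_{L^2((0,N)\times I)}\ge e^{14N-6}\ge2e^{12N}.$$
By \eqref{Zbounds}, $\|Z\|_{L^2((0,N)\times I)}\le e^{12N}$ and $\|z_0\|_{L^2(I)}\le e^{10N}$. Therefore
$$\|z\|_{L^2((0,N)\times I)}\ge e^{2N}\|z_0\|_{L^2(I)},$$
and \eqref{large} follows because $\sqrt N\le e^N$.
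\end{proof}

\section{Localization and cancellation for system \eqref{half}}\label{sec-aux}

Throughout this section $q$ is bounded and continuous on $[0,+\infty)$, and $\tau>0$ is fixed. The letter $C$ denotes constants that depend only on $\tau$ and $\|q\|_\infty$. We write $\Pi_R$ for the multiplication by $1_{(0,R)}$ in $H$.

Our first kernel localizes the evolution near $\xi=0$.

\begin{proposition}\label{prop-damp}
Let $\kappa\ge1/\tau$, and let $\xi_0>0$ satisfy $\kappa\xi_0^2\ge80$ and $\kappa^2\xi_0^2\ge40\|q\|_\infty$. Set
\begin{equation}\label{damp}
\mu(\xi)=\kappa^2(\xi+\xi_0)^2,\qquad B(t,s,\xi)=-\mu(\xi)^2e^{-2\mu(\xi)(t-s)}\quad(s<t).
\end{equation}
Then, for all $z_0\in H$ and $F\in L^2(0,\tau;H)$, equation \eqref{half} has a unique solution $z\in\mathcal W_\tau$ with $z(0)=z_0$. For $F=0$, the operator $S:z_0\mapsto z(\tau)$ satisfies
\begin{equation}\label{gauss}
\|e^{\gamma\xi^2}Sz_0\|\le2\,\|e^{-\gamma\xi^2}z_0\|,\qquad\gamma:=\kappa/80.
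\end{equation}
\end{proposition}

\begin{proof}
With $v=\mu\int_0^te^{-2\mu(t-s)}z(s)\,ds$, the equation becomes
\begin{equation}\label{zv}
z_t-z_{\xi\xi}+qz=-\mu v+F,\qquad v_t=\mu(z-2v),\qquad v(0)=0.
\end{equation}

\emph{Uniqueness.} Let $z_0=0$ and $F=0$. Let $\chi$ be a Lipschitz cut-off function with bounded support, equal to $1$ on $[0,R]$ and such that $|\chi'|\le1/R$. We multiply the two equations by $\chi^2z$ and $\chi^2v$. The terms in $\mu zv$ cancel, and
$$\frac12\frac d{dt}\int\chi^2(z^2+v^2)\,d\xi\le R^{-2}\|z(t)\|^2+\|q\|_\infty\int\chi^2z^2\,d\xi.$$
Applying Gronwall's lemma and letting $R\to\infty$, we find $z=0$.

\emph{A weighted estimate.} We first solve \eqref{zv} on $(0,n)$ with Dirichlet conditions. The kernel is bounded there, and $v\in H^1(0,\tau;H^1_0(0,n))$. Let $\phi$ be either $0$ or the function
\begin{equation}\label{phi}
\phi(t,\xi)=\gamma\Big(\frac{2t}\tau-1\Big)(\xi+\xi_0)^2.
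\end{equation}
With $\delta=1/40$, the assumptions on $\kappa$ and $\xi_0$ give in both cases
\begin{equation}\label{weights}
|\phi_t|\le\delta\mu,\qquad|q|\le\delta\mu,\qquad|\phi_\xi|\le\delta\sqrt\mu,\qquad|\mu'|/\mu\le\delta\sqrt\mu.
\end{equation}
Define
$$\mathfrak e=z^2-zv+v^2+\frac{v_\xi^2}{2\mu},\qquad\mathcal E(t)=\int_0^ne^{2\phi}\,\mathfrak e\,d\xi.$$
For $F=0$, system \eqref{zv} and an integration by parts give
\begin{equation}\label{energy}
\mathcal E'=\int_0^ne^{2\phi}\Big(-\mu(z^2-2zv+3v^2)-2(z_\xi^2-z_\xi v_\xi+v_\xi^2)+\mathcal R\Big)d\xi,
\end{equation}
where
$$\mathcal R=2\phi_t\,\mathfrak e-qz(2z-v)-2\phi_\xi(2z-v)z_\xi+\frac{\mu'}\mu\,v_\xi(z-2v).$$
Let $X=\mu(z^2+v^2)$ and $Y=z_\xi^2+v_\xi^2$. The sum of the first two terms in the bracket of \eqref{energy} is at most $-X/2-Y$. By \eqref{weights},
$$|\mathcal R|\le\delta\big(3X+Y+\sqrt5\,X+3\sqrt{5XY}\big)\le10\,\delta\,(X+Y).$$
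Consequently,
\begin{equation}\label{decay}
\mathcal E'+\frac14\int_0^ne^{2\phi}(X+Y)\,d\xi\le0.
\end{equation}
If $\phi=0$ and $F\ne0$, the right-hand side is replaced by $\int_0^n(2z-v)F\,d\xi\le\mathcal E+3\|F(t)\|^2$.

\emph{Existence.} Denote by $z^n,v^n$ the solutions on $(0,n)$, extended by zero, and let $\mathcal V=\{f\in H^1_0(0,+\infty):\sqrt\mu f\in H\}$. By the estimate with $\phi=0$, the sequence $z^n$ is bounded in $L^2(0,\tau;\mathcal V)\cap L^\infty(0,\tau;H)$, and $\sqrt\mu\,v^n$ is bounded in $L^2(0,\tau;H)$. A subsequence converges weakly to a solution $(z,v)$ of \eqref{zv} with $z\in L^2(0,\tau;\mathcal V)$ and $z_t\in L^2(0,\tau;\mathcal V')$. Hence $z\in\mathcal W_\tau$. Testing against functions with compact support in $\xi$ shows that $z(0)=z_0$ and $z^n(\tau)\rightharpoonup z(\tau)$ in $H$.

Finally, let $F=0$ and let $\phi$ be given by \eqref{phi}. From \eqref{decay} and $\mathfrak e\ge z^2/2$ we get
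$$\|e^{\gamma\xi^2}z^n(\tau)\|^2\le2\,\mathcal E(\tau)\le2\,\mathcal E(0)\le2\,\|e^{-\gamma\xi^2}z_0\|^2,$$
and \eqref{gauss} follows by weak lower semicontinuity.
\end{proof}

We now turn to the cancellation. We use the following estimate of E.~Fern\'andez-Cara and E.~Zuazua \cite{FCZ}, stated for the interval $(0,5)$ and the control region $(4,5)$.

\begin{proposition}[\cite{FCZ}]\label{prop-FCZ}
There is an absolute constant $c>0$ with the following property. For all $T'>0$, $\tilde q\in L^\infty(0,5)$ and $U_0\in L^2(0,5)$, the Dirichlet problem
$$U_t-U_{\xi\xi}+\tilde qU=1_{(4,5)}h\quad\text{in }(0,T')\times(0,5),\qquad U(0)=U_0,$$
can be driven to $U(T')=0$. The control of minimal norm, which is linear in $U_0$, satisfies
$$\|h\|_{L^2}\le\exp\Big(c\Big(1+\frac1{T'}+T'\|\tilde q\|_\infty+\|\tilde q\|_\infty^{2/3}\Big)\Big)\|U_0\|_{L^2}.$$
\end{proposition}

It allows us to recover the final state on $(0,R)$ from the Cauchy data at one point further out.

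\begin{lemma}\label{lem-K}
There is an absolute constant $C_0\ge1$ such that, for every $R\ge1$, one can find a function $K:[0,\tau]\times[2R,3R]\to\Pi_RH$ with the following properties.
\begin{enumerate}
\item[(a)] For $i\le1$ and $j\le2$, the derivatives $\partial_t^i\partial_\xi^jK$ are continuous and have norm at most $Ce^{C_0R^2/\tau}$. Moreover $K(0,\cdot)=K(\tau,\cdot)=0$.
\item[(b)] If $f(t)=e^{-tA}f_0$ with $f_0\in D(A^2)$, then for every $\xi\in[2R,3R]$
\begin{equation}\label{green}
\Pi_Rf(\tau)=\int_0^\tau\big(f_\xi(t,\xi)\,K(t,\xi)-f(t,\xi)\,K_\xi(t,\xi)\big)\,dt.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varphi\in\Pi_RH$. We apply Proposition \ref{prop-FCZ} with $T'=\tau/(2R^2)$ and $\tilde q=R^2q(R\,\cdot)$, and rescale. This gives a function $U$ on $[0,+\infty)\times(0,5R)$, depending linearly on $\varphi$, such that
$$U_t-U_{\xi\xi}+qU=0\ \text{ for }0<\xi<4R,\qquad U(t,0)=0,\qquad U(0)=\varphi,$$
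and $U(t)=0$ for $t\ge\tau/2$. Since $R^{4/3}\|q\|_\infty^{2/3}\le R^2/\tau+C$, the energy estimate yields
$$\sup_{t\ge0}\|U(t)\|_{L^2(0,5R)}\le Ce^{C_0R^2/\tau}\|\varphi\|,\qquad C_0:=\max\{1,3c\}.$$

Because $\varphi=0$ on $(R,4R)$, the extension of $U$ by zero to negative times solves the homogeneous equation in $\mathbb R\times(R,4R)$. So do its time derivatives, as $q$ does not depend on $t$. Iterating the interior $L^2$ estimate, we bound each $\partial_t^iU$ in $L^2(\mathbb R;H^2(2R,3R))$ by a multiple of $\|U\|_{L^2}$, uniformly in $R\ge1$. By Sobolev's embedding and the identity $U_{\xi\xi}=U_t+qU$, the derivatives $\partial_t^i\partial_\xi^jU$ with $i\le3$ and $j\le2$ are bounded by $Ce^{C_0R^2/\tau}\|\varphi\|$ on $\mathbb R\times[2R,3R]$. The same identity and the continuity of $q$ show that those with $i\le1$ are equicontinuous for $\|\varphi\|\le1$. Hence the formula
$$\langle K(t,\xi),\varphi\rangle=U(\tau-t,\xi),\qquad\varphi\in\Pi_RH,$$
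defines a function $K$ that satisfies (a).

For $0<t<\tau$, Green's formula and the Dirichlet conditions at $0$ give
$$\frac d{dt}\int_0^\xi U(\tau-t,\eta)f(t,\eta)\,d\eta=U(\tau-t,\xi)f_\xi(t,\xi)-U_\xi(\tau-t,\xi)f(t,\xi).$$
The integral on the left equals $0$ at $t=0$ and $\langle\varphi,f(\tau)\rangle$ at $t=\tau$. This proves (b).
\end{proof}

The next result says that a bounded memory, although it is pointwise in space, can reproduce an arbitrary localized operator placed between two free evolutions.

\begin{theorem}\label{thm-cancel}
Let $R\ge1$, and let $\Sigma$ be a bounded operator on $H$ with $\Sigma=\Pi_R\Sigma\Pi_R$. Then there is $\beta\in L^\infty((0,\tau)^2\times(0,+\infty))$ such that $\|\beta\|_\infty\le Ce^{2C_0R^2/\tau}\|\Sigma\|$ and, for all $g_0\in H$,
\begin{equation}\label{realize}
\int_0^\tau\!\!\int_0^\tau e^{-tA}\big[\beta(t,s,\cdot)\,e^{-sA}g_0\big]\,ds\,dt=e^{-\tau A}\,\Sigma\,e^{-\tau A}g_0.
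\end{equation}
\end{theorem}

\begin{proof}
Let $\chi\in C_c^\infty(2R,2R+1)$ be a translate of a fixed function with integral $1$. For $i,j\in\{0,1\}$ set
$$k_{ij}(t,s,\xi)=\chi(\xi)\,\big\langle\partial_\xi^iK(t,\xi),\,\Sigma\,\partial_\xi^jK(s,\xi)\big\rangle,\qquad k_\pm=\tfrac12(k_{01}\pm k_{10}).$$
Take $f(t)=e^{-tA}f_0$ and $g(s)=e^{-sA}g_0$ with $f_0,g_0\in D(A^2)$. We apply \eqref{green} to $f$ and to $g$ at the same point $\xi$, multiply by $\chi(\xi)$ and integrate. This gives
\begin{equation}\label{bilinear}
\langle f(\tau),\Sigma g(\tau)\rangle=\iiint\Big(k_{00}f_\xi g_\xi-k_+(f_\xi g+fg_\xi)-k_-(f_\xi g-fg_\xi)+k_{11}fg\Big),
\end{equation}
where $f=f(t,\xi)$, $g=g(s,\xi)$, and the integral is over $(0,\tau)^2\times(0,+\infty)$.

Each term is a linear function of the product $P(t,s,\xi)=f(t,\xi)g(s,\xi)$. Indeed, the equations $f_{\xi\xi}=f_t+qf$ and $g_{\xi\xi}=g_s+qg$ imply
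\begin{gather*}
2f_\xi g_\xi=P_{\xi\xi}-P_t-P_s-2qP,\qquad f_\xi g+fg_\xi=P_\xi,\\
f_\xi g-fg_\xi=\int_0^\xi(P_t-P_s)(t,s,\eta)\,d\eta.
\end{gather*}
The last identity uses $f=g=0$ at $\xi=0$. We insert these formulas in \eqref{bilinear} and integrate by parts. No boundary term appears, since the $k_{ij}$ have compact support in $\xi$ and vanish when $t$ or $s$ belongs to $\{0,\tau\}$. We obtain
$$\langle f(\tau),\Sigma g(\tau)\rangle=\iiint\beta\,P,$$
with
$$\beta:=\tfrac12\big(\partial_\xi^2+\partial_t+\partial_s-2q\big)k_{00}+\partial_\xi k_++k_{11}+\int_\xi^\infty(\partial_t-\partial_s)k_-(t,s,\eta)\,d\eta.$$
This function does not depend on $f_0$ or $g_0$, and it satisfies the required bound by Lemma \ref{lem-K}(a). Since $A$ is self-adjoint, the identity we have obtained is \eqref{realize} tested against $f_0$. We conclude by the density of $D(A^2)$ in $H$.
\end{proof}

\section{Null controllability for system \eqref{sys}}\label{sec-main}

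We can now prove the results announced in the Introduction. The first one covers every bounded kernel, however fast it decays at the final time.

\begin{theorem}\label{thm-neg}
Assume \eqref{hyp}, let $T>0$ and $\omega\Subset(0,1)$, and set $c_*=10^{-12}$. Let $b$ be a real kernel such that, for some $x_0>0$ with $\rho(x_0)>1$,
\begin{equation}\label{hyp-neg}
|b(t,s,x)|\le\frac{c_*}{T^4}\,\frac{\rho(x)^4}{\log^2\rho(x)}\qquad\text{a.e. in }(0,T)^2\times(0,x_0).
\end{equation}
Then \eqref{sys} is not null controllable at time $T$. The initial data that can be driven to zero form a meagre subspace of $L^2(0,1)$.
\end{theorem}

\begin{proof}
Let $\mathcal N$ be the set of pairs $(y,u)\in W_T\times L^2(Q)$ that satisfy the equation in \eqref{sys} and $y(T)=0$. Since $b$ is bounded away from $x=0$, this is a closed subspace. By the open mapping theorem, the range of the bounded operator $\mathcal N\ni(y,u)\mapsto y(0)$ is either meagre or equal to $L^2(0,1)$. In the second case there is a constant $C_1$ such that every $y_0$ is driven to zero along a solution with
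\begin{equation}\label{open}
\max_{0\le t\le T}\|y(t)\|_{L^2(0,1)}\le C_1\|y_0\|_{L^2(0,1)}.
\end{equation}
We show that this is impossible.

In the variables \eqref{change}, take $I=(\ell,2\ell)$ with $\ell$ large, so that $I$ does not meet $\rho(\omega)$. With $\theta$ and $N=\ell^2/(400T)$ as in Theorem \ref{thm-local}, we have $N\ge4$ and $\log N\le3\log\ell$ for large $\ell$. By \eqref{hyp-neg}, the left-hand side of \eqref{small} is then at most
$$\frac{400\,T^2\|q\|_\infty}{\ell^2}+\frac{64\cdot20^4\,c_*}{\log^2\ell}\le\frac{10^{-4}}{\log^2\ell}\le\frac{10^{-3}}{\log^2N}.$$
Let $z_0$ be given by Theorem \ref{thm-local}, extend it by zero outside $I$, and let $y_0$ be the corresponding element of $L^2(0,1)$. Comparing \eqref{large} with \eqref{open}, we get $e^N\le C_1$. This fails as $\ell\to\infty$.
\end{proof}

\begin{theorem}\label{thm-pos}
There is an absolute constant $C^*$ with the following property. Assume \eqref{hyp} and let $T>0$. Then there is a real kernel $b$, vanishing for $t\notin[T/4,3T/4]$ and satisfying
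\begin{equation}\label{size}
|b(t,s,x)|\le\frac{C^*}{T^4}\,\rho(x)^4+C(a,T),
\end{equation}
such that:
\begin{enumerate}
\item[(a)] for all $y_0\in L^2(0,1)$ and $u\in L^2(Q)$, system \eqref{sys} has a unique solution;
\item[(b)] if $u=0$, this solution satisfies $y(t,\cdot)=0$ for all $t\in[3T/4,T]$.
\end{enumerate}
In particular, for this kernel, \eqref{sys} is null controllable at time $T$ from every $\omega$.
\end{theorem}

\begin{proof}
We work in the variables \eqref{change}. Let $\tau=T/4$ and $\kappa=320\,C_0/\tau$. Choose $\xi_0$ as in Proposition \ref{prop-damp}, and let $\mu$ and $S$ be defined there. Then $\gamma=4C_0/\tau$, and \eqref{gauss} gives
$$\|(1-\Pi_j)S\|\le2e^{-\gamma j^2},\qquad\|S(1-\Pi_j)\|\le2e^{-\gamma j^2},\qquad j=0,1,2,\dots,$$
with $\Pi_0=0$. For $j\ge1$ put
$$\Sigma_j=\Pi_jS\Pi_j-\Pi_{j-1}S\Pi_{j-1}=(\Pi_j-\Pi_{j-1})S\Pi_j+\Pi_{j-1}S(\Pi_j-\Pi_{j-1}).$$
Then $\|\Sigma_j\|\le4e^{-\gamma(j-1)^2}$, and $S=\sum_j\Sigma_j$ in operator norm. Let $\beta_j$ be associated with $\Sigma_j$ and $R=j$ by Theorem \ref{thm-cancel}. Since
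$$\sum_{j\ge1}\|\beta_j\|_\infty\le C\sum_{j\ge1}\exp\Big(\frac{2C_0}\tau\big(j^2-2(j-1)^2\big)\Big)<+\infty,$$
the function $\beta=\sum_j\beta_j$ is bounded, and it satisfies \eqref{realize} with $\Sigma=S$. We define
$$B(t,s,\xi)=\begin{cases}
-\mu(\xi)^2e^{-2\mu(\xi)(t-s)}, & \tau<s<t<2\tau,\\
-\beta(3\tau-t,s,\xi), & 0<s<\tau,\ \ 2\tau<t<3\tau,\\
0, & \text{otherwise}.
\end{cases}$$
As $\mu^2\le8\kappa^4(\xi^4+\xi_0^4)$, the bound \eqref{size} holds with $C^*=8\,(1280\,C_0)^4$.

On $(0,\tau)$, equation \eqref{half} has no memory term. On $(\tau,2\tau)$ it is the equation of Proposition \ref{prop-damp}, shifted in time. On $(2\tau,T)$ the memory term is a square integrable source, determined by the solution on $(0,\tau)$. Solving on these three intervals in turn proves (a).

Now let $u=0$. Then $z(s)=e^{-sA}z_0$ for $s\le\tau$, and $z(2\tau)=Se^{-\tau A}z_0$. By Duhamel's formula,
$$z(3\tau)=e^{-\tau A}Se^{-\tau A}z_0-\int_{2\tau}^{3\tau}\!\!\int_0^\tau e^{-(3\tau-t)A}\big[\beta(3\tau-t,s,\cdot)\,e^{-sA}z_0\big]\,ds\,dt,$$
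which is zero by \eqref{realize}. The kernel vanishes for $t>3\tau$, so the solution stays equal to zero. This proves (b).
\end{proof}

\begin{remark}
\leavevmode
\begin{itemize}
\item In Theorem \ref{thm-pos} both the state and the memory term vanish after time $3T/4$. The system is therefore at rest in the stronger sense discussed in \cite{CZZ} and at the end of \cite{AF}.
\item Heuristically, the kernel \eqref{damp} acts like a potential of size $\mu\sim\kappa^2\xi^2$, which explains the exponent $4$. This comparison does not predict that the endpoint is attained, since the heat equation with a quadratic potential on the line is not null controllable, even from a half-line \cite{DM}. The endpoint comes from Theorem \ref{thm-cancel}.
\end{itemize}
\end{remark}

For the model coefficient, the two theorems combine into a characterization.

\begin{theorem}\label{thm-power}
Let $a(x)=x^\alpha$ with $\alpha\ge2$, and let $T>0$, $\omega\Subset(0,1)$ and $p\ge0$.
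\begin{enumerate}
\item[(a)] Let $\alpha>2$. There is a real kernel with $x^pb\in L^\infty$ for which \eqref{sys} is null controllable at time $T$ if and only if $p\ge2\alpha-4$.
\item[(b)] Let $\alpha=2$. There is a real kernel with $(1+|\log x|)^{-p}\,b\in L^\infty$ for which \eqref{sys} is null controllable at time $T$ if and only if $p\ge4$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $\rho(x)=\frac2{\alpha-2}(x^{1-\alpha/2}-1)$ if $\alpha>2$, and $\rho(x)=|\log x|$ if $\alpha=2$. If $p$ is at least the stated threshold, the kernel of Theorem \ref{thm-pos} has the required size. If $p$ is below it, every kernel in the class is $O(\rho^m)$ as $x\to0$ for some $m<4$, and Theorem \ref{thm-neg} applies.
\end{proof}

In particular, for $a=x^2$ null controllability is restored by a kernel that belongs to every $L^r$ with $r<\infty$, but by no real kernel in $L^\infty$.

\section{Comments}\label{sec-comments}

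We close with two complements and some open questions.

\subsection{The case $a(x)=x^\alpha$ with $0\le\alpha<2$}

This is the model case of \cite{AF}. Kernels are now bounded, and \eqref{sys} is completed by $y(t,0)=0$ if $\alpha<1$ and by $(ay_x)(t,0)=0$ if $\alpha\ge1$. Let $\mathcal M(T)$ be the infimum of $\|b\|_\infty$ over the real kernels for which every solution with $u=0$ vanishes at time $T$. Let $\mathcal M_0(T)\ge\mathcal M(T)$ be the same infimum over kernels independent of $x$.

We use two known facts. First, the eigenvalues of the operator are $\lambda_n=(1-\frac\alpha2)^2j_{\nu,n}^2$, where $j_{\nu,n}$ is the $n$-th positive zero of the Bessel function of order $\nu=|1-\alpha|/(2-\alpha)$ \cite{CMV20,Gueye}. In particular, $\sqrt{\lambda_{n+1}}-\sqrt{\lambda_n}$ is bounded above and below by positive constants. Second, by \cite{CMV17}, this gap condition provides, for $0<\tau\le1$, functions $\vartheta_n\in L^2(0,\tau)$ such that
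\begin{equation}\label{bio}
\int_0^\tau\vartheta_n(t)e^{-\lambda_mt}\,dt=\delta_{nm},\qquad\|\vartheta_n\|_{L^2(0,\tau)}\le Ce^{C/\tau+C\sqrt{\lambda_n}}.
\end{equation}
In this subsection, constants depend only on $\alpha$.

\begin{theorem}\label{thm-cost}
Let $a(x)=x^\alpha$ with $0\le\alpha<2$. There are $c,C,T_0>0$ such that, for $0<T<T_0$,
$$\frac c{T^4\log^2T}\le\mathcal M(T)\le\frac C{T^4}\qquad\text{and}\qquad\frac c{T^4}\le\mathcal M_0(T)\le\frac C{T^4}.$$
\end{theorem}

\begin{proof}
\emph{Upper bounds.} Let $\tau=T/4\le1$, and let $\mu>0$ be a constant. Let $\sigma_n=Y(\tau)$, where
$$Y'+\lambda_nY=-\mu v,\qquad v'=\mu(Y-2v),\qquad Y(0)=1,\quad v(0)=0.$$
As in \eqref{energy}, the quantity $\mathfrak e=Y^2-Yv+v^2+\lambda_nv^2/(2\mu)$ satisfies
$$\mathfrak e'\le-\Big(\lambda_n+\frac\mu2\Big)(Y^2+v^2)\le-\frac\mu3\,\mathfrak e.$$
Hence $|\sigma_n|\le2e^{-\mu\tau/6}$. Put $m_n=\int_0^\tau e^{-\lambda_ns}ds\ge\tau e^{-\lambda_n\tau}$, extend $\vartheta_n$ by zero, and set
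$$\beta_0=\sum_n\sigma_n\,m_n^{-2}\,e^{-3\lambda_n\tau}\,\vartheta_n,\qquad\beta=1_{(0,\tau)}*\beta_0.$$
By \eqref{bio},
$$\|\beta\|_\infty\le\|\beta_0\|_{L^2}\le C\tau^{-2}e^{C/\tau-\mu\tau/6}\sum_ne^{C\sqrt{\lambda_n}-\lambda_n\tau}\le e^{C'/\tau-\mu\tau/6}.$$
We choose $\mu=6C'/\tau^2$. Let $b=-\mu^2e^{-2\mu(t-s)}$ for $\tau<s<t<2\tau$, let $b=-\beta(T-t)$ for $s<\tau$ and $t>2\tau$, and let $b=0$ elsewhere. Then $\|b\|_\infty\le\max\{\mu^2,1\}\le CT^{-4}$. Between the times $0$ and $T$, the $n$-th Fourier coefficient of the solution is multiplied by
$$\sigma_ne^{-3\lambda_n\tau}-m_n\int_0^{2\tau}\beta(t)e^{-\lambda_nt}\,dt=0.$$

\emph{Lower bound for $\mathcal M$.} Suppose that all solutions with $u=0$ vanish at time $T$, and that $M:=\|b\|_\infty\le cT^{-4}\log^{-2}T$. We make the change of variables \eqref{change} on $(1/2,1)$, where $q$ is bounded, and take $I=(0,\rho(1/2))$. If $c$ and $T$ are small, then \eqref{small} holds with $N=\rho(1/2)^2/(400T)\ge4$. By Theorem \ref{thm-local}, some nonzero solution satisfies $\max_t\|y(t)\|_{L^2}\ge e^N\|y_0\|_{L^2}$. But Duhamel's formula gives $\|y(t)\|_{L^2}\le\cosh(\sqrt M\,t)\|y_0\|_{L^2}$, and $\sqrt M\,T<N$ for small $T$. This is a contradiction.

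\emph{Lower bound for $\mathcal M_0$.} Let $b=b(t,s)$ bring all solutions to zero at time $T$, and let $M=\|b\|_\infty$. For $\zeta\in\mathbb C$ put $\Phi(\zeta)=Y(T)$, where
$$Y'+\zeta Y=\int_0^tb(t,s)Y(s)\,ds,\qquad Y(0)=1.$$
The function $\Phi$ is entire, it vanishes at every $\lambda_n$, and $|\Phi(\zeta)|\le e^{(|\zeta|+\sqrt M)T}$. Take $\Lambda=\max\{2\sqrt M,\lambda_1\}$ and $\zeta=-\Lambda$. As long as $Y>0$, the function $\tilde Y=Y-\frac\Lambda2\int_0^tY$ satisfies $\tilde Y'\ge\frac\Lambda2\tilde Y$, so that $Y\ge\tilde Y\ge1$. Hence $\Phi(-\Lambda)\ge1$. Jensen's formula in the disc of centre $-\Lambda$ and radius $4\Lambda$ now gives
$$c\sqrt\Lambda\le\#\{n:\lambda_n\le\Lambda\}\,\log2\le6\Lambda T.$$
Thus $\Lambda\ge c'T^{-2}$. For small $T$ this forces $\Lambda=2\sqrt M$, and the bound follows.
\end{proof}

\subsection{The case $a(0)=a(1)=0$}

Let $a\in C^2([0,1])$ be positive in $(0,1)$, with $a=a'=0$ at both ends. No boundary condition is imposed, kernels are locally bounded with respect to $x\in(0,1)$, and $\rho(x):=\big|\int_x^{1/2}a^{-1/2}\big|$. Theorem \ref{thm-neg} remains true, with the same proof, as soon as \eqref{hyp-neg} holds near one of the two ends.

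Conversely, null controllability holds for some kernel with $|b|\le C(1+\rho^4)$, by the cut-off argument of \cite[Section 6.2]{AF}. Choose $[x_1,x_2]\subset\omega$ with $x_1<x_2$. We apply Theorem \ref{thm-pos} on $(0,x_2)$ and, after a reflection, on $(x_1,1)$. This gives kernels $b^1,b^2$ and uncontrolled solutions $y^1,y^2$ that start from the restrictions of $y_0$ and vanish at time $T$. Let $b=b^1$ for $x<x_1$, $b=b^2$ for $x>x_2$, and $b=0$ in between. Let $\chi$ be smooth, equal to $1$ near $[0,x_1]$ and to $0$ near $[x_2,1]$. Then $y=\chi y^1+(1-\chi)y^2$ goes from $y_0$ to $0$ and solves the equation up to a square integrable term supported in $[0,T]\times[x_1,x_2]$. We take this term as the control.

\medskip
\noindent{\bf Final comments.}
We do not know whether the factor $\log^2\rho$ can be removed from \eqref{hyp-neg}. If it can, then the least time needed to restore null controllability with a kernel of size $|b|\le m\rho^4+O(1)$ is of order $m^{-1/4}$. The logarithm comes from the number $n$ of iterations in Lemma \ref{lem-harnack}. It is a parabolic counterpart of the logarithmic bound of K.~Khanin, D.~Khmelev and A.~Sobolevski\u{\i} \cite{KKS} on the velocity of Lagrangian minimizers in a bounded time-dependent potential. Their bound is sharp, so a different argument may be needed.

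Two other points remain open. The proof of Theorem \ref{thm-neg} relies on positivity, and it does not cover complex kernels or systems. The proof of Theorem \ref{thm-cancel} uses the boundary condition at $\xi=0$, and we do not know whether the control can be dispensed with when both ends are degenerate.

\end{document}
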